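\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\w}{\mathbf w}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\hpr}{\widehat{\mathbf{Pr}}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
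\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Learning Any Monotone Neuron with Adversarial Label Noise\\ under Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a neuron $\x\mapsto\sigma(\w\cdot\x+w_0)$ to arbitrary labels in $L_2^2$-loss, when $\x$ has an unknown log-concave distribution. We give a polynomial-time proper learner with loss $C\,\opt+\eps$, where $C$ is one universal constant for all monotone activations. In particular:
\begin{itemize}
\item The guarantee holds for every known bounded monotone activation, continuous or not, with no bound on the weights. For isotropic marginals and bounded weights it also holds for every monotone Lipschitz activation, including the ReLU with unknown bias.
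\item It also holds when the activation is unknown, that is, for monotone single-index models.
\end{itemize}
Such guarantees were previously known only for the Gaussian distribution. Under log-concave marginals, apart from the case of halfspaces, constant factors required a lower bound on the slope of $\sigma$ and degraded with it. Our algorithm is a reduction to agnostically learning halfspaces, for which we use a recent theorem of Zheng. It rests on a structural result: any halfspaces that classify the level sets of the label nearly optimally add up to a function with nearly optimal $L_2^2$-loss.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A single neuron composes an affine function with a monotone activation. When the labels are arbitrary, the complexity of finding a neuron with nearly the smallest squared error depends on both the activation and the distribution of the examples. Known algorithms are general in one of these two respects, but not in both. We begin with the formal problem.

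\begin{definition}[Learning Monotone Neurons with Adversarial Noise]\label{def:problem}
Let $D$ be a distribution on $\R^d\times\R$ and let $F(h)=\E_{(\x,y)\sim D}[(h(\x)-y)^2]$. We consider two classes $\cF$ of functions $\x\mapsto\sigma(\w\cdot\x+w_0)$.
\begin{itemize}
\item \emph{Known activation:} $\sigma:\R\to[-B,B]$ is a given non-decreasing function, and $(\w,w_0)$ ranges over a given polyhedron $\cP\not\subseteq\{\w=\mathbf 0\}$, such as $\R^d\times\{0\}$ or $\R^{d+1}$.
\item \emph{Unknown activation:} $\sigma$ ranges over all non-decreasing functions $\R\to[-B,B]$, and $(\w,w_0)$ ranges over $\R^{d+1}$.
\end{itemize}
Let $\opt$ be the infimum of $F$ over the members of $\cF$ with $\w\neq\mathbf 0$. A $C$-approximate proper learner uses i.i.d.\ samples from $D$ to find, with probability at least $1-\delta$, some $h\in\cF$ with $F(h)\le C\,\opt+\eps$.
\end{definition}

The learner is not told $\opt$. Excluding $\w=\mathbf 0$ does not change $\opt$ if $\sigma$ is continuous or unknown.

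\paragraph{Related Prior Work}
Under cryptographic assumptions, polynomial-time learners cannot achieve $C=1$ even for Gaussian examples \cite{DKR23}, and cannot achieve any constant without distributional assumptions \cite{DKMR22}. For isotropic log-concave examples, a constant factor was obtained for the unbiased ReLU in \cite{DGKKS20}.

Our starting point is the work of Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ22}. They showed that gradient descent gives a constant factor for two families of activations. Their \emph{sigmoidal} activations satisfy $\sigma'\ge\tau$ on $[-1,1]$ and have exponentially decaying $\sigma'$. Their \emph{unbounded} activations are Lipschitz with $\sigma'\ge\alpha$ on $[0,\infty)$. The approximation factor is polynomial in $1/\tau$, $1/\alpha$ and the other parameters of $\sigma$. For the logistic function shifted by $w_0$ it is exponential in $|w_0|$, and for $\max(0,t-1)$ there is no guarantee. Later results for non-Gaussian examples, with known \cite{WZDD23} or unknown \cite{ZWDD24} activation, also need a lower bound on the slope. Without one, \cite{GGKS23} obtain loss $O(W\sqrt{\opt})+\eps$ for $1$-Lipschitz activations, bounded labels and weights of norm at most $W$.

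For \emph{Gaussian} examples, a universal constant is known for biased ReLUs \cite{GV24}, for general known monotone activations \cite{ZWDD25}, and for unknown monotone activations \cite{WZDD25}. The last two papers leave the extension beyond the Gaussian as an open problem, and note that it was open even for a biased halfspace. That Boolean case was solved recently for log-concave marginals. Diakonikolas, Kane and Ma \cite{DKM26} obtain error $O(\opt)+\eps$ in time quasi-polynomial in $1/\eps$, and Zheng \cite{Zhe26} obtains it with a proper learner in polynomial time. Both results concern the $0$-$1$ loss. To our knowledge, the following question has remained open, even for the biased ReLU.
\begin{center}
\emph{Can all monotone neurons be learned in polynomial time, with one universal\\ approximation factor, under all log-concave distributions?}
\end{center}
We show that they can.

\subsection{Our Results}

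\paragraph{Distributional Assumptions}
We assume that the $\x$-marginal $\mu$ of $D$ has a log-concave density on $\R^d$. It is unknown and need not be centered or isotropic.

\paragraph{Learning Bounded Activations}
Every level set of a monotone neuron is a halfspace. It is therefore natural to threshold the label at many levels, learn one halfspace per level, and add up the classifiers. By the triangle inequality, this preserves a constant factor in $L_1$-loss. In $L_2^2$-loss the mistakes at different levels could pile up on the same points. Our structural result shows that log-concavity prevents this.

\begin{theorem}[Informal: Level Sets Control the Loss]
Let the labels and activations take values in $[0,1]$ and let $m=\lceil\eps^{-1/2}\rceil$. For each $i\le m$, let $G_i$ be any halfspace that predicts the event $y\ge(i-\frac12)/m$ with error at most a constant times that of the best halfspace, plus $\eps$. Then $F(\frac1m\sum_i\1_{G_i})=O(\opt+\eps)$.
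\end{theorem}

This already gives an improper learner. The halfspaces $G_i$ need not be parallel, however, and levels in different parts of the distribution can constrain $\w$ in different directions. Our main theorem combines them into a single neuron.

\begin{theorem}[Informal: Learning Monotone Neurons]
There is a universal constant $C$ such that, under every log-concave marginal, both classes of Definition~\ref{def:problem} have a $C$-approximate proper learner with sample size and running time $\poly(d,B,1/\eps,\log(1/\delta))$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The reduction uses only $\widetilde O(dB^2/\eps)$ samples beyond those of the halfspace learner. This helps even in the Gaussian case. With the Gaussian halfspace learner of \cite{DKTZ22b}, whose sample size is near-linear in $d$, we learn monotone single-index models from $\widetilde O(d)\,\poly(B,1/\eps)$ samples. The bound in \cite{WZDD25} is quadratic in $d$.

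\paragraph{Learning Unbounded Activations}
Truncation gives the following consequence (Corollary~\ref{cor:unbounded}).

\begin{theorem}[Informal: Learning Lipschitz Activations]
Under isotropic log-concave marginals, every known monotone $\lambda$-Lipschitz activation, with weights and bias of norm at most $W$, can be learned to loss $C\,\opt+\eps$ in time $\poly(d,\lambda W,1/\eps)$. The constant $C$ is universal, and the output is a neuron with the same activation.
\end{theorem}

Thus, for log-concave marginals, we cover both families of \cite{DKTZ22}, remove their conditions on the slope, and remove the dependence of the approximation factor on $\sigma$. We do not improve on \cite{DKTZ22} in every respect. That work allows some marginals that are not log-concave. For the activations it covers, it is also faster and has better sample bounds.

\paragraph{Tools from Earlier Work}
The halfspace learner of \cite{Zhe26} is used as a black box. Splitting an ordered label into binary problems is a classical device \cite{FH01}, and \cite{ZWDD25,WZDD25} threshold the label to initialize their iterative methods. Lemma~\ref{lem:max} adapts a standard maximal-function argument \cite{Boj88}. Proposition~\ref{prop:local} is a version, uniform over thresholds, of the local-to-global comparison in \cite{Zhe26}. Our linear constraints are related to the rescaled hinge losses of \cite{ABL17,Zhe26}. We also use barycentric spanners \cite{AK04} and a way of enumerating budgets from knapsack approximation schemes \cite{CK05}.

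\section{Preliminaries}

\paragraph{Basic Notation}
We write $[m]=\{1,\dots,m\}$, $a_+=\max(a,0)$, and $\sd$ for symmetric difference. The norm $\|\cdot\|$ of a function is its $L_2$-norm, under $D$ for random variables and under Lebesgue measure for functions on $\R$. Halfspaces are affine and may be open or closed; we count $\emptyset$ and $\R^d$ among them. A \emph{profile} is a vector $r\in[0,\infty)^m$. Inequalities between profiles are coordinatewise.

\paragraph{Asymptotic Notation}
The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\paragraph{Model of Computation}
We count arithmetic operations and, as is customary, treat solving a linear program of polynomial size as a polynomial-time step. The polyhedron $\cP$ has polynomially many constraints. A known activation is given by its infimum, its supremum and its generalized inverse $s\mapsto\inf\{t:\sigma(t)\ge s\}$.

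\paragraph{Probability Facts}
Besides the Hardy--Littlewood maximal theorem, we use the following results.

\begin{fact}[Log-Concave Measures \cite{Pre73,LV07,Bob96}]\label{fact:lc}\leavevmode
\begin{enumerate}
\item[(a)] Affine images of $\mu$, and conditionings of $\mu$ on convex sets, are log-concave. For a convex set $G$, an affine function $\ell$ and an interval $I$, the function $s\mapsto\mu(G\cap\{\ell-s\in I\})$ is log-concave.
\item[(b)] For universal $c,C>0$, every isotropic log-concave density $g$ on $\R$ or $\R^2$ satisfies $g(z)\le Ce^{-c\|z\|_2}$ everywhere and $g(z)\ge c$ for $\|z\|_2\le c$.
\item[(c)] The density of a log-concave law on $\R$, evaluated at its $u$-quantile, is a concave function of $u\in(0,1)$.
\end{enumerate}
\end{fact}

\begin{fact}[Relative Uniform Convergence \cite{LLS01}]\label{fact:vc}
Let $\eta,\delta\in(0,1/2)$ and let $\hpr$ be the empirical measure of $N\ge C(d\log(1/\eta)+\log(1/\delta))/\eta$ samples from $D$, for a large universal $C$. With probability at least $1-\delta$,
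\begin{equation}\label{eq:vc}
\hpr[A]\le2\,\pr[A]+\eta\qquad\text{and}\qquad\pr[A]\le2\,\hpr[A]+\eta
\end{equation}
for every Boolean combination $A$ of two halfspaces and an event $\{y\ge s\}$. (These events have VC dimension $O(d)$.)
\end{fact}

\begin{fact}[Learning Halfspaces {\cite[Corollary 1.2]{Zhe26}}]\label{fact:half}
There are a universal constant $C_0$ and an algorithm with the following guarantee. Let $\eta,\delta\in(0,1/2)$, and take any distribution with binary labels whose marginal has a log-concave density on $\R^d$. The algorithm uses $n_0(d,\eta,\delta)=\poly(d,1/\eta)\log(2/\delta)$ samples and $\poly(d,1/\eta,\log(2/\delta))$ real-arithmetic operations. With probability at least $1-\delta$, it returns a halfspace whose misclassification probability is at most $C_0$ times the infimum over all halfspaces, plus $\eta$.
\end{fact}

\section{The Landscape of the $L_2^2$ Loss}\label{sec:landscape}

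In this section the label takes values in $\{0,\dots,m\}$; Section~\ref{sec:opt} reduces to this case by rounding. For a \emph{level} $i\in[m]$, put $Y_i=\{y\ge i\}$ and $\err_i(G)=\pr[\{\x\in G\}\sd Y_i]$. Fix a non-constant affine function $\ell^*$ and thresholds $t_1^*\le\dots\le t_m^*$, and let
\[
H_i^*=\{\ell^*\ge t_i^*\},\qquad p_i^*=\mu(H_i^*),\qquad f^*=\sum_{i}\1_{H_i^*}.
\]
We convert classification errors into $L_2$-distance through a one-dimensional quantity.

\begin{definition}[Cost of a Profile]
For centers $p\in[0,1]^m$ and a profile $r$, let
\[
\Psi_p(r)=\Big\|\sum_{i}\1_{[p_i-r_i,\;p_i+r_i]}\Big\|.
\]
\end{definition}

\begin{theorem}[Level Sets Control the Loss]\label{thm:structure}\leavevmode
\begin{enumerate}
\item[(a)] The profile $a_i=\err_i(H_i^*)$ satisfies $\Psi_{p^*}(a)\lesssim\|y-f^*\|$.
\item[(b)] If halfspaces $G_i$ satisfy $\mu(G_i\sd H_i^*)\le r_i$ for all $i$, then $\|\sum_i\1_{G_i}-f^*\|\lesssim\Psi_{p^*}(r)$.
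\item[(c)] If halfspaces $G_i$ satisfy $\err_i(G_i)\le C\,\err_i(H_i^*)+\eta$ for all $i$, where $C\ge1$, then $\|\sum_i\1_{G_i}-y\|\lesssim C\|y-f^*\|+m\sqrt\eta$.
\end{enumerate}
\end{theorem}

Part (a) says that the cheapest way to create given level errors is to corrupt the points nearest to each boundary. Part (b) says that the mistakes of halfspaces are nearly this cheap. We need two lemmas about intervals, proved in Appendix~\ref{app:landscape}.

\begin{lemma}[Small Sets in Dilated Intervals]\label{lem:max}
Let $(\Omega,\omega)$ be a measure space, and let $U:\Omega\to\R$ push $\omega$ forward to a measure that is at most Lebesgue measure. Let $J_i\subseteq J_i'$ be intervals with $|J_i'|\le\lambda|J_i|$, and let $A_i\subseteq\{U\in J_i'\}$ satisfy $\omega(A_i)\le\gamma|J_i|$. Then
\[
\Big\|\sum_i\1_{A_i}\Big\|_{L_2(\omega)}\lesssim\lambda^{2/3}\gamma^{1/3}\Big\|\sum_i\1_{J_i}\Big\|.
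\]
In particular, taking $\Omega=\R$ and $A_i=J_i'$, we have $\|\sum_i\1_{J_i'}\|\lesssim\lambda\|\sum_i\1_{J_i}\|$.
\end{lemma}

\begin{lemma}[Properties of the Cost]\label{lem:psi}\leavevmode
\begin{enumerate}
\item[(a)] $\Psi_p$ is monotone, $\Psi_p(\lambda r)\lesssim\lambda\Psi_p(r)$ for $\lambda\ge1$, and $\Psi_p(r+r')\lesssim\Psi_p(r)+\Psi_p(r')$.
\item[(b)] If $|p_i'-p_j'|\le2(|p_i-p_j|+r_i+r_j)$ for all $i,j$, then $\Psi_p(r)\lesssim\Psi_{p'}(r)$.
\end{enumerate}
\end{lemma}

We use Lemma~\ref{lem:psi}(a) throughout without further mention.

\subsection{Proof of Theorem~\ref{thm:structure}}

\paragraph{Estimating the Cost of the Noise}
Write $a_i=a_i^++a_i^-$, where $a_i^+=\pr[Y_i\setminus H_i^*]$ and $a_i^-=\pr[H_i^*\setminus Y_i]$. Let $J_i^+=[p_i^*,p_i^*+a_i^+]$ and $J_i^-=[p_i^*-a_i^-,p_i^*]$. For $i\le j$ we have $Y_j\subseteq Y_i$ and $H_j^*\subseteq H_i^*$, so
\[
|J_i^+\cap J_j^+|\le\big(a_j^+-(p_i^*-p_j^*)\big)_+\le\pr[Y_j\setminus H_i^*]=\pr[(Y_i\setminus H_i^*)\cap(Y_j\setminus H_j^*)].
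\]
Since $\sum_i\1_{Y_i\setminus H_i^*}=(y-f^*)_+$, summing over all pairs gives $\|\sum_i\1_{J_i^+}\|\le\|(y-f^*)_+\|$. In the same way,
\[
|J_i^-\cap J_j^-|\le\big(a_i^--(p_i^*-p_j^*)\big)_+\le\pr[H_j^*\setminus Y_i]
\]
gives $\|\sum_i\1_{J_i^-}\|\le\|(f^*-y)_+\|$. The interval $[p_i^*-a_i,p_i^*+a_i]$ contains $J_i^-\cup J_i^+$ and is twice as long. Lemma~\ref{lem:max} now proves (a).

\paragraph{Estimating the Error of the Halfspaces}
For (b), it suffices to bound $\|\sum_i\1_{A_i}\|$ for $A_i=G_i\setminus H_i^*$. The sets $H_i^*\setminus G_i$ are then handled by passing to complements, since $\Psi_{1-p^*}=\Psi_{p^*}$. Levels with $r_i=0$ can be dropped. We split the others into two groups.

First consider the levels with $p_i^*\le18r_i$. As $\mu(A_i\cap A_j)\le\min(r_i,r_j)$, their contribution is at most $\|\sum_i\1_{[0,r_i]}\|$, the sum being over these levels. For them $[0,r_i]\subseteq[p_i^*-18r_i,p_i^*+18r_i]$, so the contribution is at most $\Psi_{p^*}(18r)\lesssim\Psi_{p^*}(r)$.

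Now fix a level with $p_i^*>18r_i$. Choose $\Delta>0$ so that the slabs
\[
S_k=\{t_i^*-k\Delta\le\ell^*<t_i^*-(k-1)\Delta\},\qquad k\in\mathbb Z,
\]
satisfy $\mu(S_0)=9r_i$. By Fact~\ref{fact:lc}(a), both $\mu(S_k)$ and $\mu(G_i\cap S_k)$ are log-concave in $k$. We have $\mu(G_i\cap S_0)\ge8r_i$ and $\mu(G_i\cap S_1)\le r_i$. Hence the sets $A_{i,k}=G_i\cap S_k$ for $k\ge1$, which partition $A_i$, satisfy
\[
\mu(A_{i,k})\le8^{1-k}r_i.
\]
Moreover $\mu(S_1)\le2\mu(S_0)$. Otherwise log-concavity would give $\mu(S_{-k})\le2^{-k}\mu(S_0)$ for all $k\ge0$, and so $p_i^*\le18r_i$. It follows that $\mu(S_k)\le9\cdot2^kr_i$ for $k\ge1$.

Let $U(\x)=\mu(\{\x':\ell^*(\x')\ge\ell^*(\x)\})$, which is uniform on $[0,1]$. On $S_k$ we have $p_i^*\le U\le p_i^*+18\cdot2^kr_i$. For each fixed $k\ge1$, Lemma~\ref{lem:max} therefore applies to the sets $A_{i,k}$, with $J_i=[p_i^*-r_i,p_i^*+r_i]$, $\lambda=10\cdot2^k$ and $\gamma=8^{1-k}$. It gives
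\[
\Big\|\sum_i\1_{A_{i,k}}\Big\|\lesssim2^{-k/3}\,\Psi_{p^*}(r).
\]
Summing over $k$ proves (b).

For (c), apply (b) with $r_i=(C+1)a_i+\eta$, and then (a). The constant profile $\eta$ has cost at most $m\sqrt{2\eta}$. \qed

\section{The Landscape at a Single Quantile Scale}\label{sec:local}

To learn properly, we need to know how the disagreement of two neurons varies from level to level. Among level sets of comparable mass, it is described by a constant number of parameters.

\begin{proposition}[Disagreement at One Scale]\label{prop:local}
Let $q\in(0,1/2]$, let $\ell,\ell'$ be affine functions with $\ell$ non-constant, and let $J=\{s:q/8\le\mu(\ell\ge s)\le\min(3q,7/8)\}$. There are $\beta\ge0$ and an affine function $A(s,t)$, with non-zero coefficient of $t$, such that for all $s\in J$ and $t\in\R$,
\[
\min\big\{\mu(\{\ell\ge s\}\sd\{\ell'\ge t\}),\,q\big\}\asymp\min\big\{\beta+|A(s,t)|,\,q\big\}.
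\]
\end{proposition}

\begin{proof}
Let $J'=\{s:q/16\le\mu(\ell\ge s)\le\min(4q,15/16)\}$. The slab $\{\ell\in J'\}$ has mass $q'\in[q,4q]$. Let $\mu'$ be $\mu$ conditioned on this slab, and let $X$ be $\ell$ standardized to mean $0$ and variance $1$ under $\mu'$. By Fact~\ref{fact:lc}(c), the density of $\ell$ varies by a factor of at most $64$ on $J'$. So under $\mu'$ the range of $X$ has length $\asymp1$, and $X$ has density $\asymp1$ on it.

Write $\{\ell\ge s\}=\{X\ge x_s\}$, where $x_s$ is affine in $s$. Both components of $J'\setminus J$ carry $\mu'$-mass at least $1/64$. Hence, for $s\in J$, the point $x_s$ is at distance $\gtrsim1$ from the ends of the range. Let $a$ and $a'$ be the masses of $\{\ell\ge s\}\sd\{\ell'\ge t\}$ under $\mu$ and $\mu'$.

\emph{Step 1: $\min(a,q)\asymp qa'$.} Clearly $\min(a,q)\ge qa'$. The converse is trivial unless $a'$ is below a small universal constant. In that case take any $\theta>a'$ that is also below this constant. Cut $\R^d$ into slabs of width $M\theta$ in $X$, with one cut at $x_s$. Here $M$ is a constant large enough that the two slabs adjacent to $x_s$, which lie inside $\{\ell\in J'\}$, have mass at least $3\theta q'$ each. The halfspace $\{\ell'\ge t\}$ then has mass at least $2\theta q'$ in the slab just above $x_s$, and at most $\theta q'$ in the slab just below. By Fact~\ref{fact:lc}(a), its masses in the lower slabs decay by a factor of at least $2$ per slab, so they total at most $2\theta q'$. The same argument applies to its complement above $x_s$. Thus $a\le4\theta q'$, and we let $\theta\downarrow a'$.

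\emph{Step 2: a square of large density.} Choose $Z$ so that $(X,Z)$ is isotropic and log-concave under $\mu'$ and $\ell'=\lambda X+\lambda'Z+\lambda''$. If $\ell'$ is an affine function of $\ell$, we let $Z$ be an independent Gaussian. Let $g$ be the density of $(X,Z)$. We claim that $g\gtrsim1$ on a square $[x_s-c,x_s+c]\times[z_0-c,z_0+c]$ with $c\gtrsim1$ and $|z_0|\lesssim1$.

Move $x_s$ away from $0$ by a small constant, to a point $x$ still inside the range of $X$. The marginal density at $x$ is $\gtrsim1$. So the upper bound in Fact~\ref{fact:lc}(b) yields $z$ with $|z|\lesssim1$ and $g(x,z)\gtrsim1$. By the same fact, $g\gtrsim1$ on a disc of constant radius about the origin. By log-concavity, $g\gtrsim1$ on the convex hull of this disc and $(x,z)$. Since $1-x_s/x\gtrsim1$, the hull contains the required square, centered at $(x_s/x)\cdot(x,z)$.

\emph{Step 3: estimating $a'$.} Suppose $\lambda\le0$. Then the two halfspaces differ on at least half of every horizontal segment of the square, so $a'\gtrsim1$ for all $s\in J$ and $t$. We take $\beta=q$ and $A(s,t)=t$.

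Suppose $\lambda>0$, and put $\beta_0=\lambda'/\lambda$ and $A_0=x_s-(t-\lambda'')/\lambda$. On the line $Z=z$, the halfspaces differ on an interval that has $x_s$ as an endpoint and has length $|A_0+\beta_0z|$. The upper bound on $g$ gives $a'\lesssim|A_0|+|\beta_0|$. For the lower bound, the maximum of $|A_0+\beta_0z|$ on $[z_0-c,z_0+c]$ is
\[
|A_0+\beta_0z_0|+c|\beta_0|\gtrsim|A_0|+|\beta_0|,
\]
and the function is at least half of this on a quarter of the interval. Integrating over the square gives $a'\gtrsim\min(|A_0|+|\beta_0|,1)$. By Step 1, we may take $\beta=q|\beta_0|$ and $A=qA_0$.
\end{proof}

\section{Optimizing the $L_2^2$ Loss}\label{sec:opt}

\subsection{Bounded Activations}

\begin{theorem}[Learning Monotone Neurons]\label{thm:main}
There is a universal constant $C$ such that the following holds for either class $\cF$ of Definition~\ref{def:problem}. Let $\mu$ have a log-concave density, let $B\ge1$, and let $\eps,\delta\in(0,1/2)$. For some $\eta\asymp\eps/B^2$, Algorithm~1 draws
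\[
n_0(d,\eta,\eta\delta/5)+O\big((d\log(1/\eta)+\log(1/\delta))/\eta\big)
\]
samples and runs in time $\poly(d,1/\eta,\log(1/\delta))$. With probability at least $1-\delta$, it outputs $h\in\cF$ with $F(h)\le C\,\opt+\eps$.
\end{theorem}

Suppose we knew the error of an optimal neuron at every level. A linear program would then find a neuron with comparable errors, and Theorem~\ref{thm:structure} would finish the proof. There are exponentially many error profiles to try. We construct a polynomial list in which one profile dominates the true one and has comparable cost. The objects in the algorithm are defined in the proof.

\begin{center}
\fbox{\parbox{6in}{
\textbf{Algorithm 1: Learning a Monotone Neuron from Halfspaces}\\[2pt]
\textbf{Input:} independent samples $\cS_0,\cS_1,\cS_2,\cS_3$, with labels rounded to $\{0,\dots,m\}$.\\
\textbf{Output:} a neuron in $\cF$.
\begin{enumerate}
\item For each level $i$, run the learner of Fact~\ref{fact:half} on $\cS_0$ with labels $\1_{Y_i}$ to get a halfspace $H_i$.
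\item Use $\cS_1$ to divide the levels into blocks.
\item For each budget vector in \eqref{eq:budgets}:
\begin{enumerate}
\item compute the profiles $\rho$ and $R$ of Lemmas~\ref{lem:block} and~\ref{lem:large};
\item if $\LP([m],4(\rho+R))$, built from $\cS_2$, is feasible, store a solution.
\end{enumerate}
\item Return the neuron of the stored solution with the least rounded loss on $\cS_3$.
\end{enumerate}}}
\end{center}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

\paragraph{Rounding}
Rescale labels and activations affinely so that the activations take values in $[0,1]$. A known activation may be assumed non-constant, and we give it infimum $0$ and supremum $1$. Let $\eta=2^{-K}\le1/4$ be of order $\eps/B^2$, with a small enough constant, and let $m=\lceil\eta^{-1/2}\rceil$. In these units it suffices to achieve $F(h)\lesssim\opt+\eta$. Fix $h^*=\sigma(\ell^*)\in\cF$ with $\ell^*$ non-constant and $F(h^*)\le\opt+\eta$.

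Define $\langle u\rangle=\#\{i\in[m]:u\ge(i-\frac12)/m\}$. Then $\langle u\rangle/m$ is within $1/(2m)$ of the projection of $u$ onto $[0,1]$. This projection moves $y$ by at most $|y-h^*|$ and does not increase $|y-h^*|$. Hence, for every $h\in\cF$,
\[
\|\langle y\rangle-\langle h^*\rangle\|\le m\|y-h^*\|+1,\qquad
\|h-y\|\le\tfrac1m\|\langle h\rangle-\langle y\rangle\|+\tfrac1m+\|y-h^*\|.
\]

For a known activation, let $t_i=\inf\{t:\sigma(t)\ge(i-\frac12)/m\}$, which is finite. Then $\langle\sigma(\ell)\rangle=\sum_i\1_{G_i}$, where $G_i$ is $\{\ell\ge t_i\}$ or $\{\ell>t_i\}$, depending on $\sigma(t_i)$. We write $\{\ell\ge t_i\}$ for whichever applies. They differ by a null set unless $\ell$ is constant, and the arguments below hold for either.

For an unknown activation, the thresholds are variables. Any $\ell$ and $t_1,\dots,t_m$, in any order, define a member $\frac1m\sum_i\1\{\ell\ge t_i\}$ of $\cF$. Some thresholds of $h^*$ may be infinite. We replace them by finite ones, changing $\langle h^*\rangle$ by at most $1$ in norm.

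From now on we write $y$ for $\langle y\rangle$ and $f^*$ for $\langle h^*\rangle$, and we use the notation of Section~\ref{sec:landscape}. Our goal is to find an admissible $f=\sum_i\1\{\ell\ge t_i\}$ with
\begin{equation}\label{eq:goal}
\|f-y\|\lesssim\|y-f^*\|+m\sqrt\eta.
\end{equation}

\paragraph{Empirical Error Profiles}
Step 1 of the algorithm uses accuracy $\eta$ and failure probability $\eta\delta/5\le\delta/(5m)$ per level. Each of $\cS_1,\cS_2,\cS_3$ has the size $N$ of Fact~\ref{fact:vc}, with a large enough constant. Let $\hpr$ be the empirical measure of $\cS_1$. We condition on the success of all $m$ runs and on \eqref{eq:vc} for $\cS_1$. This fails with probability at most $2\delta/5$.

Let $p_i=\hpr[Y_i]$, and write $\Psi=\Psi_p$, which the algorithm can compute. A level is \emph{upper} if $p_i\le1/2$ and \emph{lower} otherwise. Its \emph{scale} $q_i$ is the least power of two that is at least $\max(\eta,\min(p_i,1-p_i))$. A \emph{block} consists of all upper levels, or all lower levels, of one scale. There are at most $2K$ blocks. For a profile $r$, let $\bar r_i=\min(r_i,q_i)$, and let $r|_\cB$ be $r$ set to zero outside the block $\cB$.

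For an affine function $\ell$, let $G_i(\ell)=\{\ell\ge t\}$. Here $t=t_i$ if the activation is known, and $t$ minimizes the empirical error at level $i$ if it is unknown. Define
\[
e_i(\ell)=\eta+\hpr[G_i(\ell)\sd Y_i],\qquad e^*=e(\ell^*),\qquad\nu_i=\eta+\hpr[H_i^*\sd Y_i].
\]
Thus $\eta\le e^*\le\nu$. Since $|p_i-p_j|=\hpr[Y_i\sd Y_j]$ and $|p_i^*-p_j^*|=\mu(H_i^*\sd H_j^*)$, the triangle inequality and \eqref{eq:vc} give
\[
|p_i^*-p_j^*|\le2(|p_i-p_j|+\nu_i+\nu_j),\qquad|p_i-p_j|\le2|p_i^*-p_j^*|+\nu_i+\nu_j.
\]
Also $\nu_i\le2\,\err_i(H_i^*)+2\eta$. Lemma~\ref{lem:psi}(b) and Theorem~\ref{thm:structure}(a) now yield
\begin{equation}\label{eq:centers}
\Psi(r)\asymp\Psi_{p^*}(r)\ \text{ for all }r\ge\nu,\qquad\qquad\Psi(\nu)\lesssim\|y-f^*\|+m\sqrt\eta.
\end{equation}

\paragraph{From a Profile to a Neuron}
For $Q\subseteq[m]$ and a profile $r$, we define a program $\LP(Q,r)$. Its variables are $(\w,w_0)\in\cP$ if the activation is known, and $(\w,w_0,t_1,\dots,t_m)$ if it is unknown, together with margins $z_i,z_i'>0$. Write $\ell(\x)=\w\cdot\x+w_0$ and $\ell_i=\ell-t_i$, and let $C_1=20(2C_0+3)$. The constraints are, for $i\in Q$,
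\[
\frac1N\sum_{\x\in\cS_2\cap H_i}(z_i-\ell_i(\x))_+\le C_1r_iz_i,\qquad
\frac1N\sum_{\x\in\cS_2\setminus H_i}(z_i'+\ell_i(\x))_+\le C_1r_iz_i'.
\]
Slack variables make this a linear program. We enforce positivity by maximizing the least margin, capped at $1$. The next lemma is proved in Appendix~\ref{app:opt}, and we condition on its conclusion.

\begin{lemma}[Fitting a Profile]\label{lem:lp}
With probability at least $1-2\delta/5$ over $\cS_2$, the following holds for all $Q$ and all $r$ with $r\ge e^*$ on $Q$. The program $\LP(Q,r)$ is feasible, and every solution satisfies $\err_i(\{\ell\ge t_i\})\lesssim r_i$ and $e_i(\ell)\lesssim r_i$ for all $i\in Q$.
\end{lemma}

It remains to find $r\ge e^*$ with $\Psi(r)\lesssim\Psi(\nu)$. We first dominate the truncated profile $\bar e^*$, one block at a time.

\paragraph{Errors Below the Scale of a Level}
Put $\tau_i=t_i$ if the activation is known and $\tau_i=0$ if it is unknown. A profile $v$ supported on a block is \emph{V-shaped} if $v_i=\beta+|A(\tau_i)|$ on the block, for some $\beta\ge0$ and affine $A:\R\to\R$.

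\begin{lemma}[Comparing Two Neurons]\label{lem:pair}
For every block and all affine $\ell,\ell'$, there is a V-shaped $v$ such that, on the block,
\[
\bar e(\ell')\lesssim\bar e(\ell)+\bar v\qquad\text{and}\qquad\bar v\lesssim\bar e(\ell)+\bar e(\ell').
\]
\end{lemma}

\begin{proof}
Let the block have scale $q$. We may assume that it is upper; otherwise negate $\ell,\ell'$ and take complements. At levels with $e_i(\ell)>q/8$, both inequalities hold for every $v$. So consider a level with $e_i(\ell)\le q/8$. Then $\eta<q$, so $q/2<p_i\le q$. By \eqref{eq:vc}, the set $G_i(\ell)=\{\ell\ge s_i\}$ has mass between $3q/16$ and $9q/4$, and its complement has mass at least $7/32$. Thus $\ell$ is non-constant and $s_i$ lies in the interval $J$ of Proposition~\ref{prop:local}. Take $\beta$ and $A$ from that proposition.

For a known activation, let $a_i=\mu(G_i(\ell)\sd G_i(\ell'))$ and $v_i=\beta+|A(t_i,t_i)|$. For an unknown one, let $a_i=\inf_t\mu(G_i(\ell)\sd\{\ell'\ge t\})$ and $v_i=\beta$, and note that $A(s_i,t)$ vanishes for some $t$. In both cases $\bar a_i\asymp\bar v_i$. The triangle inequality and \eqref{eq:vc} give
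\[
e_i(\ell')\le e_i(\ell)+2a_i+\eta,\qquad a_i\le2e_i(\ell)+2e_i(\ell').
\]
Truncating at $q$ proves the lemma.
\end{proof}

The next claim is proved in Appendix~\ref{app:opt}.

\begin{claim}[V-Shaped Profiles]\label{clm:v}
Fix a block.
\begin{enumerate}
\item[(a)] One can list a set $\cV$ of $O(m^2K^2)$ V-shaped profiles such that every V-shaped $v$ has some $v'\in\cV$ with $\bar v'\asymp\bar v+\eta$ on the block.
\item[(b)] Every finite non-empty family of V-shaped profiles has members $v^0,v^1,v^2$ such that $v\le v^0+v^1+v^2$ for every member $v$.
\end{enumerate}
\end{claim}

We can now reduce the guessing within a block to one number, its \emph{budget}.

\begin{lemma}[One Budget per Block]\label{lem:block}
There is a universal constant $C_2\ge1$ with the following property. Given a block $\cB$ of scale $q$ and a number $b\ge0$, one can compute in polynomial time a profile $\rho\le q$ supported on $\cB$. If $b\ge C_2\Psi(\bar e^*|_\cB)^2$, then $\rho\ge\bar e^*$ on $\cB$ and $\Psi(\rho)^2\lesssim b$.
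\end{lemma}

\begin{proof}
All profiles in this proof are restricted to $\cB$. Let $\cD=\{\eta,2\eta,4\eta,\dots,1\}$.

\emph{Step 1: a neuron that is good on the block.} For every $Q\subseteq\cB$ with $|Q|\le2$ and every $r\in\cD^Q$, compute a solution of $\LP(Q,r)$ if there is one. We claim that one of the resulting functions $\ell$ has $\bar e(\ell)\lesssim\bar e^*$.

Let $T=\{l\in\cB:e_l^*\le cq\}$, for a small universal $c>0$ fixed below. Outside $T$, every $\ell$ has $\bar e_l(\ell)\le q\le\bar e_l^*/c$. So we may assume $T\neq\emptyset$. We choose $i,j\in T$ such that every V-shaped $v$ satisfies
\begin{equation}\label{eq:span}
v_l/e_l^*\le v_i/e_i^*+v_j/e_j^*\qquad\text{for all }l\in T.
\end{equation}
If $\tau$ is constant on $T$, let $i=j$ minimize $e^*$ on $T$. Otherwise let $i,j$ maximize $|\tau_i-\tau_j|/(e_i^*e_j^*)$, and write $\tau_l=\alpha\tau_i+\alpha'\tau_j$ with $\alpha+\alpha'=1$. Maximality gives $|\alpha|=|\tau_l-\tau_j|/|\tau_i-\tau_j|\le e_l^*/e_i^*$, and likewise $|\alpha'|\le e_l^*/e_j^*$. Since $v_l\le|\alpha|v_i+|\alpha'|v_j$, we get \eqref{eq:span}.

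Take $Q=\{i,j\}$ and $r\in\cD^Q$ with $e^*\le r\le2e^*$ on $Q$. By Lemma~\ref{lem:lp}, the computed solution has $e(\ell)\lesssim e^*$ on $Q$. Let $v$ be given by Lemma~\ref{lem:pair} for the ordered pair $(\ell^*,\ell)$. On $Q$ we have $\min(v,q)\le C'e^*\le C'cq$, where $C'$ does not depend on $c$. We fix $c<1/C'$, so that $v\le C'e^*$ on $Q$. By \eqref{eq:span}, $v\le2C'e^*$ on $T$. Hence $\bar e(\ell)\lesssim\bar e^*+\bar v\lesssim\bar e^*$ on $T$, which proves the claim.

Let $\ell_\cB$ minimize $\Psi(\bar e(\ell))$ among the computed solutions. Then $\Psi(\bar e(\ell_\cB))\lesssim\Psi(\bar e^*)$.

\emph{Step 2: the envelope of all cheap corrections.} Let $V$ be the coordinatewise maximum of $\bar v$ over all $v\in\cV$ with $\Psi(\bar v)^2\le b$, or zero if there is none. By Claim~\ref{clm:v}(b), $V$ is at most a sum of three such profiles $\bar v$. So $\Psi(V)^2\lesssim b$.

Apply Lemma~\ref{lem:pair} to $(\ell_\cB,\ell^*)$, and then Claim~\ref{clm:v}(a). Since $\bar e^*\ge\eta$, we obtain $v\in\cV$ with
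\[
\bar e^*\le C''(\bar e(\ell_\cB)+\bar v),\qquad\bar v\lesssim\bar e(\ell_\cB)+\bar e^*,
\]
for a universal $C''$. The second inequality gives $\Psi(\bar v)^2\le C_2\Psi(\bar e^*)^2$ for a universal $C_2\ge1$. So $\bar v\le V$ under the hypothesis on $b$. The profile $\rho=\min\{q,\,C''(\bar e(\ell_\cB)+V)\}$ has the required properties.
\end{proof}

The costs of different blocks essentially add. For every profile $r$,
\begin{equation}\label{eq:add}
\sum_\cB\Psi(\bar r|_\cB)^2\le\Psi(\bar r)^2\lesssim\sum_\cB\Psi(\bar r|_\cB)^2.
\end{equation}
The first inequality holds because indicators are non-negative. For the second, use $\Psi(\bar r)\lesssim\Psi(\bar r/8)$. With radii $\bar r/8$, the intervals of an upper block of scale $q>\eta$ lie in $[3q/8,9q/8]$, and those of a lower block lie in the mirror image about $1/2$. At most two blocks have scale $\eta$. So each point of $\R$ is covered by $O(1)$ blocks, and Cauchy--Schwarz applies.

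\paragraph{Errors Above the Scale of a Level}
An error much larger than $q_i$ can occur only if $H_i^*$ has the wrong mass. These masses are monotone in $i$, so one more budget per side and scale suffices.

\begin{lemma}[Large Errors]\label{lem:large}
There are $2K$ numbers $b_k^*\ge0$ with $\sum_kb_k^*\lesssim\Psi(\nu)^2$ for which the following holds. Given $2K$ numbers $b_k\ge0$, one can compute a profile $R$ with $\Psi(R)^2\lesssim\sum_kb_k$. If $b_k\ge b_k^*$ for all $k$, then $\nu_i\le4(q_i+R_i)$ for all $i$.
\end{lemma}

\begin{proof}
We treat the upper levels using $b_1,\dots,b_K$. The lower levels are symmetric and use the other $K$ numbers. Let $L_k=\{i:p_i\le2^{-k}\}$, and let $n_k$ count the levels $i\in L_k$ with $\hpr[H_i^*]>2^{1-k}$. Since the $H_i^*$ are nested, these are the first $n_k$ elements of $L_k$. Each of them has $\nu_i>2^{-k}\ge p_i$, so $[p_i-\nu_i,p_i+\nu_i]\supseteq[0,2^{-k}]$. Integrating over the disjoint intervals $(2^{-k-1},2^{-k}]$ gives $\sum_k2^{-k-1}n_k^2\le\Psi(\nu)^2$. We set $b_k^*=2^{-k}n_k^2$.

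Let $n_k'=\lfloor(2^kb_k)^{1/2}\rfloor$. Define $R_i$ as the largest $2^{-k}$ such that $i$ is among the first $n_k'$ elements of $L_k$, or as $0$ if there is none. Then
\[
\Psi(R)^2\le\Big\|\sum_kn_k'\1_{[-2^{-k},\,2^{1-k}]}\Big\|^2\le3\sum_{k,l}2^{-|k-l|/2}\sqrt{b_kb_l}\lesssim\sum_kb_k.
\]
Now suppose $b_k\ge b_k^*$, so that $n_k'\ge n_k$, for all $k$. We have $\nu_i\le2q_i+\hpr[H_i^*]$, which suffices if $\hpr[H_i^*]\le2q_i$. Otherwise choose $k$ with $2^{1-k}<\hpr[H_i^*]\le2^{2-k}$. Then $q_i\le2^{-k}$, so $k\in[K]$ and $i$ is counted by $n_k$. Hence $R_i\ge2^{-k}\ge\hpr[H_i^*]/4$.
\end{proof}

\paragraph{Enumerating the Budgets}
Lemmas~\ref{lem:block} and~\ref{lem:large} take at most $L=4K$ budgets in total, and each budget must be at least some unknown value. By \eqref{eq:add} and $e^*\le\nu$, these values sum to at most $C_3\Psi(\nu)^2$ for a universal $C_3\ge1$. Note that $2\eta\le\Psi(\nu)^2\le4m^2$. The algorithm tries all budget vectors
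\begin{equation}\label{eq:budgets}
\frac\Lambda L(k_1,\dots,k_L),\qquad k_j\in\mathbb Z_{\ge0},\quad\sum_jk_j\le2L,\quad\Lambda\in[\eta,8C_3m^2]\text{ a power of two}.
\end{equation}
For each $\Lambda$ there are $\binom{3L}{L}\le2^{3L}=\eta^{-12}$ vectors, so the running time is polynomial.

Take $\Lambda$ with $C_3\Psi(\nu)^2\le\Lambda<2C_3\Psi(\nu)^2$, and round each required value up to a multiple of $\Lambda/L$. The resulting vector has sum at most $2\Lambda$, so it is among those tried. For this vector, let $\rho$ be the sum of the block profiles and let $r=4(\rho+R)$. If $e_i^*\le q_i$, then $r_i\ge\rho_i\ge e_i^*$. Otherwise $\rho_i=q_i$, and $r_i\ge\nu_i\ge e_i^*$ by Lemma~\ref{lem:large}. So $r\ge e^*$. The two lemmas and \eqref{eq:add} also give $\Psi(r)^2\lesssim\Lambda\lesssim\Psi(\nu)^2$.

By Lemma~\ref{lem:lp}, the algorithm stores a solution $f=\sum_i\1_{G_i}$ with $\err_i(G_i)\lesssim r_i$ for all $i$. Since $\err_i(H_i^*)\le2\nu_i$, we have $\mu(G_i\sd H_i^*)\lesssim r_i+\nu_i$. Theorem~\ref{thm:structure}(b) and \eqref{eq:centers} give
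\[
\|f-f^*\|\lesssim\Psi_{p^*}(r+\nu)\lesssim\Psi(r+\nu)\lesssim\Psi(\nu)\lesssim\|y-f^*\|+m\sqrt\eta.
\]
So $f$ satisfies \eqref{eq:goal}.

Finally, there are $\poly(1/\eta)$ stored solutions, and their rounded losses $(f-y)^2/m^2$ lie in $[0,1]$. By the multiplicative Chernoff bound, with probability at least $1-\delta/5$ the sample $\cS_3$ estimates all their means up to a factor $2$ and an additive $\eta$. The selected solution therefore also satisfies \eqref{eq:goal}. \qed

\subsection{Unbounded Activations}

\begin{corollary}[Unbounded Activations]\label{cor:unbounded}
There is a universal constant $C$ such that the following can be done with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let $\mu$ be isotropic log-concave, and let $\sigma$ be known, non-decreasing and $\lambda$-Lipschitz. Let $\opt$ be the least loss of $\sigma(\w\cdot\x+w_0)$ over $\|\w\|_2,|w_0|\le W$, where $W>0$. In time $\poly(d,\lambda W,1/\eps,\log(1/\delta))$ one can find a neuron with activation $\sigma$ and loss at most $C\,\opt+\eps$.
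\item[(b)] Let $\mu$ be log-concave and $\zeta>0$. Let $\opt$ be the infimum of $F(h)$ over all neurons $h$ with any non-decreasing activation and $\E|h|^{2+\zeta}\le M$. In time $\poly(d,(M/\eps)^{1/\zeta},1/\eps,\log(1/\delta))$ one can find a neuron with a non-decreasing step activation and loss at most $C\,\opt+\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), subtract $\sigma(0)$ from the activation and the labels, and let $\cP=[-W,W]^{d+1}$. Let $\sigma_T$ be $\sigma$ with its argument clipped to $[-T,T]$. By Fact~\ref{fact:lc}(b), for some $T=O(W\sqrt d\,\log(2+\lambda^2W^2d/\eps))$, every $\ell$ with coefficients in $\cP$ satisfies
\[
\|\sigma(\ell)-\sigma_T(\ell)\|^2\le\lambda^2\,\E(|\ell|-T)_+^2\le\eps.
\]
Apply Theorem~\ref{thm:main} to $\sigma_T$ and $\cP$ with $B=\max(1,\lambda T)$, and use the returned weights with $\sigma$.

For (b), clipping $h$ to $[-B,B]$ changes it by at most $M/B^\zeta$ in squared norm. Apply Theorem~\ref{thm:main} for unknown activations with $B=\max(1,(M/\eps)^{1/\zeta})$.

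In both cases the triangle inequality gives loss $O(\opt+\eps)$, and we rescale $\eps$.
\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:landscape}}\label{app:landscape}

\subsection{Proof of Lemma~\ref{lem:max}}
Let $g\ge0$ have unit norm in $L_2(\omega)$, and let $\phi$ be the Lebesgue density of the image of $g^{3/2}d\omega$ under $U$. For $\psi\ge0$, H\"older's inequality gives $\int\phi\psi=\int g^{3/2}\psi(U)\,d\omega\le\|\psi\|_{L_4}$. So $\|\phi\|_{L_{4/3}}\le1$. Let $M\phi(u)$ be the supremum of the averages of $\phi$ over intervals containing $u$. The Hardy--Littlewood theorem gives $\|M\phi\|_{L_{4/3}}\lesssim1$, that is, $\|(M\phi)^{2/3}\|\lesssim1$. For every $u\in J_i$, by H\"older's inequality again,
\[
\int_{A_i}g\,d\omega\le\omega(A_i)^{1/3}\Big(\int_{J_i'}\phi\Big)^{2/3}\le\gamma^{1/3}\lambda^{2/3}|J_i|\,(M\phi(u))^{2/3}.
\]
Averaging over $u\in J_i$ and summing over $i$ gives
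\[
\int g\sum_i\1_{A_i}\,d\omega\le\gamma^{1/3}\lambda^{2/3}\int(M\phi)^{2/3}\sum_i\1_{J_i}\lesssim\gamma^{1/3}\lambda^{2/3}\Big\|\sum_i\1_{J_i}\Big\|.
\]
Take the supremum over $g$. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}
Monotonicity is clear, and the bound on $\Psi_p(\lambda r)$ is the last assertion of Lemma~\ref{lem:max}. The bound on sums follows from $r+r'\le2\max(r,r')$ and $\Psi_p(\max(r,r'))\le\Psi_p(r)+\Psi_p(r')$.

For (b), note that $\Psi_p(r)^2$ is the sum, over pairs $i,j$, of the overlap of the $i$th and $j$th intervals. This overlap is at most $2\min(r_i,r_j)$, and it vanishes unless $|p_i-p_j|\le r_i+r_j$. In that case $|p_i'-p_j'|\le4(r_i+r_j)$. The intervals of radii $5r_i$ and $5r_j$ about $p_i'$ and $p_j'$ then overlap in length at least $\min(10r_i,10r_j,r_i+r_j)\ge2\min(r_i,r_j)$. Hence $\Psi_p(r)\le\Psi_{p'}(5r)\lesssim\Psi_{p'}(r)$. \qed

\section{Omitted Proofs from Section~\ref{sec:opt}}\label{app:opt}

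\subsection{Proof of Lemma~\ref{lem:lp}}
\emph{Feasibility.} The witness is $\ell^*$, with the thresholds that define the sets $G_i(\ell^*)$. Write $G_i(\ell^*)=\{\ell_i^\circ\ge0\}$. These functions and the $H_i$ are independent of $\cS_2$. By \eqref{eq:vc}, $\err_i(G_i(\ell^*))\le2e_i^*$. Hence
\[
\err_i(H_i)\le(2C_0+1)e_i^*,\qquad\mu(H_i\sd G_i(\ell^*))\le\theta:=(2C_0+3)e_i^*.
\]
The function $\Phi(s)=\mu(H_i\cap\{\ell_i^\circ\le s\})$ is continuous, non-decreasing and log-concave, and $\Phi(0)\le\theta$. If $\mu(H_i)>3\theta$, choose $z_i>0$ with $\Phi(z_i)=3\theta$. Otherwise choose $z_i>0$ so large that $\Phi(-z_i)\le\Phi(0)/3$. In both cases, log-concavity gives $\Phi((1-k)z_i)\le3^{1-k}\theta$ for all integers $k\ge0$.

So $\xi=\1_{H_i}\cdot(1-\ell_i^\circ/z_i)_+$ satisfies $\pr[\xi>u]\le9\theta\,3^{-u}$ for all real $u\ge0$. Integrating gives $\E e^{\xi/2}\le1+8\theta$. By Markov's inequality, the average of $\xi$ over $\cS_2$ exceeds $20\theta=C_1e_i^*$ with probability at most $e^{8N\theta-10N\theta}\le e^{-2N\eta}$. The constraint for $z_i'$ is symmetric. By a union bound, the witness satisfies $\LP([m],e^*)$ except with probability $2me^{-2N\eta}\le\delta/5$. It then satisfies every program in the statement.

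\emph{Accuracy.} Assume \eqref{eq:vc} for $\cS_2$, which fails with probability at most $\delta/5$. Take any solution and any $i\in Q$. Each sample in $H_i\cap\{\ell_i\le0\}$ contributes at least $z_i$ to the first sum. Each sample in $\{\ell_i\ge0\}\setminus H_i$ contributes at least $z_i'$ to the second. So $G_i=\{\ell\ge t_i\}$, open or closed, disagrees with $H_i$ on at most a $2C_1r_i$ fraction of $\cS_2$. Therefore
\[
\err_i(G_i)\le4C_1r_i+\eta+\err_i(H_i)\lesssim r_i.
\]
Finally, $e_i(\ell)\le\eta+\hpr[G_i\sd Y_i]\lesssim r_i$ by \eqref{eq:vc} for $\cS_1$. \qed

\subsection{Proof of Claim~\ref{clm:v}}
(a) Recall that $\cD=\{\eta,2\eta,4\eta,\dots,1\}$. Let $\cV$ consist of the profiles $v'_l=\beta'+\gamma'|\tau_l-\tau_j|$, where $j$ is in the block, $\beta'\in\cD$, and either $\gamma'=0$ or $\gamma'|\tau_i-\tau_j|\in\cD$ for some $i$ in the block.

Any V-shaped profile can be written as $v_l=\beta+\gamma|\tau_l-u|$ with $\beta,\gamma\ge0$ and $u\in\R$. Let $\tau_j$ be nearest to $u$ within the block, and put $d_l=|\tau_l-\tau_j|$. Then $|\tau_l-u|\le|\tau_j-u|+d_l\le3|\tau_l-u|$. So $v_l+\eta\asymp\beta_1+\gamma d_l$, where $\beta_1=\eta+\beta+\gamma|\tau_j-u|$. Let $\beta'$ be $\min(\beta_1,1)$ rounded up to $\cD$.

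If $\gamma d_l<\eta$ for all $l$, take $\gamma'=0$. Otherwise let $d_i$ be the least distance with $\gamma d_i\ge\eta$, and let $\gamma'd_i$ be $\min(\gamma d_i,1)$ rounded up to $\cD$. If $\gamma d_i\le1$, then $\gamma'\asymp\gamma$. If not, then $\gamma d_l$ and $\gamma'd_l$ are both at least $1$ when $d_l\ge d_i$, and both below $\eta$ when $d_l<d_i$. In all cases $\min(v'_l,1)\asymp\min(v_l+\eta,1)$. Truncating at the scale of the block, which lies in $[\eta,1]$, proves (a).

(b) Write each member as $\beta+|A|$, and identify $A$ with its coefficient vector in $\R^2$. Let $v^0$ have the largest $\beta$. Let $v^1,v^2$ maximize $|\det(A^1,A^2)|$; if all determinants vanish, let $A^1=A^2$ be a longest vector. By Cramer's rule in the first case, and directly in the second, every member has $A=\alpha A^1+\alpha'A^2$ with $|\alpha|,|\alpha'|\le1$. Hence $v\le v^0+v^1+v^2$. \qed

\end{document}
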